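\documentclass[preprint,5p,times,twocolumn]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\biboptions{sort&compress}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Conf}{\mathrm{Conf}}

\begin{document}
\begin{frontmatter}

\title{The Topological Cost of Connectivity Preservation in Safe Planar Formation Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies how much connectivity preservation adds to collision avoidance when agents may exchange neighbors. We consider $N$ agents in the obstacle-free plane, with a common safety distance $\delta$ and sensing radius $r>\delta$, and put $\kappa=\lceil\pi/\arcsin(\delta/2r)\rceil-1$. For every $N$, each compact continuous family of collision-free configurations with at most $\kappa-1$ parameters can be deformed into a connected family, leaving any closed, already connected part unchanged. The number $\kappa-1$ is optimal for $N\ge\kappa+2$. The deformation is a centralized existence result. We then show that a smooth, translation-invariant barrier potential for both constraints, with nondegenerate critical points modulo translations, has at least $(N-1)!\,(1+\frac1{3\kappa+3})^{N-\kappa-1}$ equilibria. For fixed $r/\delta$ and large $N$, this exceeds the Morse bound $N!$ for collision avoidance alone by an exponential factor. Both results extend to connected packings of equal disks. Their fundamental group is the pure braid group and their second to fourth homotopy groups vanish, but their total Betti number grows exponentially faster than a conjecture of M\'esz\'aros and Postnikov predicts.
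\end{abstract}
\end{frontmatter}

\section{Introduction}
Formation control with limited sensing has to keep agents apart and keep their network connected. Rai and Mou \cite{RaiMou} address both requirements in their work on safe region formation control (SRFC). Their design treats the two differently. Collision avoidance is a minimally invasive correction to a nominal law, whereas connectivity is enforced by a potential designed to retain every link that has formed. Retaining links excludes any desired formation in which two initial neighbors are out of range. An extension to arbitrary connected formations must therefore let agents exchange neighbors, which leads to the set $\F$ of all safe and connected configurations.

Three lines of work bear on this set. First, connectivity controllers either protect selected links \cite{Ji,Purswani} or regulate a global quantity such as the algebraic connectivity \cite{Zavlanos,Capelli,Wang}. They give ways to remain in $\F$, but do not determine its topology. Second, the topology of collision avoidance alone is classical. The configuration space of $N$ points in the plane is aspherical, its fundamental group is the pure braid group \cite{FN}, and its Betti numbers sum to $N!$ \cite{Arnold}. Such invariants force equilibria of navigation functions \cite{KR}. For hard spheres in a box, Baryshnikov, Bubenik and Kahle \cite{BBK} relate changes of topology to mechanically balanced configurations, locate the first change, and exhibit a sphere that detects it. Third, in the limit where only touching disks are linked, $\F$ becomes the space of branched polymers \cite{BI,KW}. M\'esz\'aros and Postnikov \cite[Conjecture 11]{MP} conjectured that polymer spaces whose radii obey generalized triangle inequalities have the homotopy type of the corresponding arrangement complement. For equal disks, this says that connectivity adds no topology to collision avoidance. Polymer spaces are also the subject of an unfinished project of Hatcher and Thurston \cite{HT}.\footnote{Only the opening note of \cite{HT} was available to us, so we have not compared its two theorems with the touching-disk case of our results.}

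In this paper, we measure the added topology for teams of arbitrary size and for every ratio $r/\delta>1$. The contributions are as follows. First, connectivity can be imposed as a continuous correction on every compact family with at most $\kappa-1$ parameters, where $\kappa\approx2\pi r/\delta$. This number does not deteriorate as $N$ grows, and it is optimal for $N\ge\kappa+2$. Second, for fixed $r/\delta$ the total Betti number of $\F$ exceeds $N!$ by a factor exponential in $N$. This gives a lower bound on the equilibria of nondegenerate barrier potentials on $\F$. Third, for equal disks the prediction of \cite{MP} is correct for homotopy groups up to degree four, for every $N$, and fails in degree five for $N\ge8$.

The first result rests on counting the independent cycles of a balanced configuration. The use of balance follows \cite{BBK}, and the combination of linear programming duality with Maxwell's lifting follows Connelly, Demaine and Rote \cite{CDR}. The second result assembles flexible rings of agents into homology classes. It adapts two devices from Kenyon and Winkler's volume computation \cite{KW}: cancellation along contact graphs with one cycle, and rapidly decreasing radii.

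Section 2 formulates the problem. Section 3.1 treats continuous corrections and Section 3.2 treats lower bounds. Section 4 gives examples and Section 5 concludes. The longer proofs are in the Appendix.

\textit{Notations:} The Euclidean norm is $\|\cdot\|$, and $p_{ij}=p_i-p_j$. The cycle rank $\beta(G)$ of a multigraph is its number of edges, minus its number of vertices, plus its number of components. Homology and cohomology have coefficients in $\mathbb Z/2$, and $b_j$ is the $j$th Betti number. The vector space of $m$-tuples of points in the plane, modulo translations, is $E_m$. The tuples of distinct points form $\Conf_m\subset E_m$.

\section{Problem Formulation}
As in \cite{RaiMou}, consider $N\ge2$ labeled agents with
\begin{equation}
\dot p_i=v_i,\qquad \dot v_i=u_i,\qquad \|u_i\|_\infty\le u_{max},
\label{eq:dyn}
\end{equation}
where $p_i\in\mathbb R^2$ and $u_{max}>0$. We assume that there are no unsafe regions. We choose units so that the safety distance is $\delta=1$, and assume $r>1$. Let $R(p)$ be the least possible length of the longest edge of a spanning tree on $p_1,\dots,p_N$. The function $R$ is continuous, and its sublevel sets in $E_N$ are compact.

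\begin{definition}
The safe set and the safe connected set are
\begin{align*}
\X&=\{p\in E_N:\|p_{ij}\|\ge1\ \text{for all } i\ne j\},\\
\F&=\{p\in\X:R(p)<r\}.
\end{align*}
The open set $\F^\circ\subset\F$ is defined by requiring all $\|p_{ij}\|>1$.
\end{definition}

Dilation shows that $\X\subset\Conf_N$ is a homotopy equivalence. The dilations $p\mapsto(r/R(p))^{t/2}p$, $0\le t\le1$, show the same for $\F^\circ\subset\F$.

\begin{remark}
The links in \cite{RaiMou} form below distance $r-\epsilon$ and break at distance $r$. If $r-\epsilon>1$, a motion in the set $\F$ for radius $r-\epsilon$ keeps that hysteresis graph connected.
\end{remark}

\begin{definition}
Let $r_j=1/(2\sin(\pi/j))$ be the circumradius of the regular $j$-gon with unit sides. The integer $\kappa\ge6$ is defined by
\[
r_\kappa<r\le r_{\kappa+1},
\]
and we write $k=\kappa+1$.
\end{definition}

Thus $\kappa=\lceil\pi/\arcsin(1/2r)\rceil-1$. It is the largest number of agents that fit safely on a circle of radius less than $r$.

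\begin{definition}
A barrier potential is a smooth function $V:\F^\circ\to\mathbb R$ that tends to $+\infty$ at the boundary of $\F^\circ$ and has only nondegenerate critical points.
\end{definition}

Every critical point of $V$ gives a rest state of a law $u_i=-\nabla_{p_i}V$ with damping terms that vanish at rest. Our objectives are to answer two questions.
\begin{enumerate}
\item For how many parameters can every continuous family in $\X$ be corrected into $\F$, without changing a prescribed part that is already in $\F$?
\item How many critical points must a barrier potential have?
\end{enumerate}

\section{Main Results}

\subsection{Connectivity as a Continuous Correction}

We try to lower $R$ by shortening the longest necessary links while separating touching agents. What can prevent this is a balance of forces.

\begin{definition}
Fix $p\in\X$ and $c\ge r$. The clusters are the components of the graph of pairs at distance less than $c$. A strut is a pair at distance $1$. A cable is a pair at distance $c$ whose agents lie in different clusters. A graph of struts and cables is balanced if it has edge weights $\rho_{ij}=\rho_{ji}$, negative on struts and positive on cables, with
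\begin{equation}
\sum_j\rho_{ij}(p_j-p_i)=0\quad\text{at every vertex } i.
\label{eq:bal}
\end{equation}
\end{definition}

Two lemmas precede the main theorem. The first says that the cables of a balanced graph close many independent cycles, however many agents are involved.

\begin{lemma}\label{lem:stress}
Let $G$ be a connected balanced graph with at least one edge. Let $G_s$ be obtained by deleting its cables. Then $\beta(G)-\beta(G_s)\ge\kappa$.
\end{lemma}
\begin{proof} See \ref{app:stress}. \end{proof}

For real weights $w=(w_{ij})$ on all pairs, let $A(w)$ be the union of the edge sets of all minimum spanning trees. Let $\ell(p)=(\|p_{ij}\|)$. For a fixed $c$, let $Q(p,A)$ be the open convex set of $y\in E_N$ such that
\begin{equation}
y_{ij}^Tp_{ij}>\|p_{ij}\|\ \ (i\ne j),\qquad \|y_{ij}\|<c\ \ (ij\in A).
\label{eq:Q}
\end{equation}

\begin{lemma}\label{lem:descent}
For every $c\ge r$ there is $\eta_0>0$ with the following property. If $p\in\X$, $R(p)\le c+\eta_0$, $\|w-\ell(p)\|_\infty\le\eta_0$ and $|A(w)|\le N+\kappa-2$, then $Q(p,A(w))$ is nonempty.
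\end{lemma}
\begin{proof} See \ref{app:descent}. \end{proof}

In a generic family of weights with $q$ parameters, $A(w)$ has at most $q$ more edges than a tree. This connects Lemma~\ref{lem:descent} to the first question.

\begin{theorem}\label{thm:repair}
Let $N\ge2$ and $r>1$. Let $\Theta$ be a compact smooth manifold, possibly with boundary or corners, of dimension at most $\kappa-1$. Let $\varphi:\Theta\to\X$ be continuous, and let $K\subset\Theta$ be closed with $\varphi(K)\subset\F$. Then $\varphi$ is homotopic in $\X$, relative to $K$, to a map into $\F$.

Consequently $\F$ is path connected, $\pi_1(\F)$ is the pure braid group on $N$ strands, and $\pi_j(\F)=0$ for $2\le j\le\kappa-2$.
\end{theorem}
\begin{proof} See \ref{app:repair}. \end{proof}

\begin{corollary}\label{cor:plan}
Let $\Theta$ be a compact smooth manifold of dimension at most $\kappa-2$. Let $\varphi:\Theta\times[0,1]\to\X$ be a continuous family of paths with endpoints in $\F^\circ$. Then there is a continuous family of rest-to-rest trajectories of \eqref{eq:dyn} that stay in $\F^\circ$, have the same endpoints, and are homotopic to the given paths in $\X$.
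\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:repair} with $K=\Theta\times\{0,1\}$. Dilate the result by $1+\eta t(1-t)$, with $\eta>0$ small, so that it lies in $\F^\circ$. Reparametrize the paths to be constant near their ends, and mollify in $t$. A sufficiently fine mollification stays in $\F^\circ$, because the family has compact image in this open set. A uniform slowing of time then enforces the input bound.
\end{proof}

\begin{remark}
The centroid can follow any sufficiently slow smooth path, so a leader can also be brought to a target region as in \cite{RaiMou}. The trajectories use global information. We do not claim a distributed implementation or a bound on their duration.
\end{remark}

\subsection{Lower Bounds}

\subsubsection{Rings}
Both lower bounds use a hub surrounded by a closed chain of $k$ rim agents. The hub can be in range of the chain, but not while it is equidistant from all rim agents. The shapes of the chain will be indexed by the $(\kappa-1)$-sphere
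\[
\Sigma=\Big\{s\in[0,1]^k:\ \sum_is_i=1,\ \min_is_i=0\Big\}.
\]

\begin{lemma}\label{lem:ring}
For $a\in[r_\kappa,r_k]$ and $s\in\Sigma$ there is a safe configuration of a hub at the origin and rim agents $1,\dots,k$, continuous in $(a,s)$, with the following properties.
\begin{enumerate}
\item Rim agent $i$ is at distance $d_i=a+\lambda s_i$ from the hub, where $\lambda=\lambda(a,s)$ is positive for $a<r_k$ and zero for $a=r_k$.
\item The rim agents go once counterclockwise around the hub, starting on the positive $x$-axis. Cyclically consecutive ones are at distance $1$.
\item Nonconsecutive rim agents subtend an angle of at least $\theta_0=2\arcsin(1/2a)$ at the hub.
\end{enumerate}
\end{lemma}
\begin{proof} See \ref{app:ring}. \end{proof}

A \emph{ring of shape $s$} is a rotated and translated copy of this configuration with $a=r_\kappa$. Its sensing graph is connected. At $a=r_k$ the configuration does not depend on $s$. The whole family is therefore parametrized by a ball with boundary $\Sigma$, which we call the \emph{filling}.

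A \emph{fan} consists of a hub $o$ and a cyclically ordered set of $\kappa$ other agents. Let $\X_o\supset\F$ be the set of safe configurations in which some other agent is at distance less than $r$ from $o$.

\begin{lemma}\label{lem:fan}
Let $N\ge\kappa+2$. Each fan $\nu$ with hub $o$ has a class $\sigma_\nu\in H^{\kappa-1}(\X_o)$ with the following property. Let $\psi:M\to\X_o$ be a continuous family in which $o$ is the hub of a ring with a fixed cyclically ordered rim and shape $s:M\to\Sigma$. Suppose that all agents outside this ring stay at distance at least $r_\kappa+\eta$ from $o$, for some $\eta>0$. If $\nu$ is obtained from the rim by deleting one agent, then $\psi^*\sigma_\nu$ is the pullback by $s$ of the generator of $H^{\kappa-1}(\Sigma)$. Otherwise $\psi^*\sigma_\nu=0$.
\end{lemma}
\begin{proof} See \ref{app:fan}. \end{proof}

\begin{theorem}\label{thm:sharp}
If $r>1$ and $N\ge\kappa+2$, then $\pi_{\kappa-1}(\F)\ne0$. In this case the dimension bounds in Theorem~\ref{thm:repair} and Corollary~\ref{cor:plan} cannot be increased.
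\end{theorem}
\begin{proof} See \ref{app:sharp}. \end{proof}

\subsubsection{Assembling rings into cycles}
We next let $m$ blocks, each a ring or a single agent, move around one another while staying connected. Let $\omega_{ij}\in H^1(\Conf_m)$ be the class given by the direction of $z_i-z_j$, and put $\omega_T=\prod_{e\in T}\omega_e$. The Arnold--Orlik--Solomon relations \cite{Arnold,OS} state, modulo $2$, that
\begin{equation}
\sum_{e\in\gamma}\omega_{\gamma\setminus e}=0\quad\text{for every graph cycle }\gamma.
\label{eq:OS}
\end{equation}
A tree $S$ on $\{1,\dots,m\}$ is \emph{increasing} if every $j>1$ has exactly one smaller neighbor $S(j)$. There are $(m-1)!$ such trees. Each defines a torus
\[
\tau_S=\{z\in E_m:\|z_j-z_{S(j)}\|=4^{-j}\text{ for }2\le j\le m\}.
\]
We check in \ref{app:cycle} that $\tau_S\subset\Conf_m$.

Let $B$ be a compact smooth manifold, possibly with boundary. A \emph{gap system} is a family $g=(g_{ij})_{i<j}$ of smooth functions on $E_m\times B$ such that, for some $\zeta,L>0$, we have $g_{ij}\le-\zeta$ where $z_i=z_j$, and $g_{ij}\ge\zeta$ where $\|z_i-z_j\|\ge L$. For a connected graph $T$ on $\{1,\dots,m\}$, put
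\[
C_T=\{g_e=0\text{ for }e\in T,\ \ g_e\ge0\text{ for all }e\}.
\]
The union $M(g)$ of these sets is a compact subset of $\Conf_m\times B$. We call $g$ \emph{regular} if, at each point of $M(g)$, the vanishing $g_e$ have independent differentials, and the same holds for the restriction to $E_m\times\partial B$.

By Sard's theorem, a gap system that is regular over $\partial B$ can be made regular by a uniformly small change that vanishes over $\partial B$. To do so, subtract from each $g_e$ a small generic multiple of a smooth function on $B$ that is zero on $\partial B$ and positive elsewhere.

\begin{lemma}\label{lem:cycle}
For a regular gap system $g$ and an increasing tree $S$, define the chain
\[
Z_S(g)=\sum_{T\text{ spanning tree}}\langle\omega_T,\tau_S\rangle\,C_T
\]
in $M(g)$, of dimension $m-1+\dim B$. The following hold.
\begin{enumerate}
\item For increasing $T$, the pairing $\langle\omega_T,\tau_S\rangle$ is $1$ if $T=S$ and $0$ otherwise.
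\item The boundary of $Z_S(g)$ is the corresponding chain over $\partial B$.
\item If $\partial B$ is empty, then $Z_S(g)$ is a cycle homologous to $\tau_S\times B$ in $\Conf_m\times B$.
\end{enumerate}
\end{lemma}
\begin{proof} See \ref{app:cycle}. \end{proof}

\subsubsection{Counting equilibria}
We can now answer the second question.

\begin{theorem}\label{thm:betti}
Let $N\ge2$, $r>1$ and $k=\kappa+1$. For every integer $0\le n\le N/(k+1)$,
\begin{equation}
b_{N-1-n}(\F)\ \ge\ \frac{N!}{N-nk}\binom{N-nk}{n}(2k)^{-n}.
\label{eq:betti}
\end{equation}
In particular,
\begin{equation}
\sum_jb_j(\F)\ \ge\ (N-1)!\,\Big(1+\frac1{3k}\Big)^{N-k}.
\label{eq:total}
\end{equation}
\end{theorem}
\begin{proof} See \ref{app:betti}. \end{proof}

\begin{corollary}\label{cor:morse}
The number of critical points of every barrier potential is at least the right-hand side of \eqref{eq:total}.
\end{corollary}
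\begin{proof}
The set $\F^\circ$ is bounded, so the sublevel sets of a barrier potential are compact. Hence $\F^\circ$ has the homotopy type of a cell complex with one cell for each critical point \cite[Theorem 3.5]{Milnor}. The number of cells is at least the sum of the Betti numbers.
\end{proof}

\begin{remark}
Corollary~\ref{cor:morse} concerns a single potential that enforces both constraints on all of $\F^\circ$. It does not cover time-varying or hybrid laws, or a potential followed by a quadratic-program filter.
\end{remark}

\section{Examples}
\subsection{Numerical values}
For $r/\delta=1.1$, $2$, $5$ and $10$ we have $\kappa=6$, $12$, $31$ and $62$. Thus, when the sensing radius is twice the safety distance, every ten-parameter family of plans as in Corollary~\ref{cor:plan} can be made connected, whatever the size of the team. For $N\ge14$, some eleven-parameter family cannot.

The gain in \eqref{eq:total} concerns large teams. For $\kappa=6$ the bound is $(N-1)!\,(22/21)^{N-7}$, which exceeds $N!$ from $N=108$ onward.

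\subsection{Touching disks}
Let $P_N=\{p\in\X:R(p)=1\}$. This is the space of branched polymers of $N$ equal disks.

\begin{corollary}
For every $N\ge2$, the space $P_N$ is path connected, $\pi_1(P_N)$ is the pure braid group, and $\pi_j(P_N)=0$ for $j=2,3,4$. Its Betti numbers sum to at least $(N-1)!\,(22/21)^{N-7}$. For $N\ge8$ we have $\pi_5(P_N)\neq0$, so $P_N$ is not homotopy equivalent to $\Conf_N$.
\end{corollary}
\begin{proof}
A continuous semialgebraic function on a compact semialgebraic set is linear on the simplices of some triangulation \cite{Shiota}. Apply this to $R$ on $\{p\in\X:R(p)\le2\}$. Choose $r\in(1,r_7]$ below every vertex value of $R$ other than its minimum $1$. Then $\F$ deformation retracts onto $P_N$, and $\kappa=6$. Theorems~\ref{thm:repair}--\ref{thm:betti} give the claims.
\end{proof}

\section{Conclusion and Future Work}
For equal agents in the obstacle-free plane, connectivity preservation changes no homotopy group below degree $\kappa-1$, whatever the number of agents. Its total effect is nevertheless large: for fixed $r/\delta$, it multiplies the Morse lower bound on equilibria by a factor exponential in $N$. Questions that remain open here include (i) the exact growth rate of the Betti numbers, (ii) distributed versions of the correction, and (iii) the effect of unsafe regions.

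\appendix

\section{Proof of Lemma 1}\label{app:stress}
\begin{proof}
Put $\alpha=2\arcsin(1/2c)$. Since $c>r_\kappa$, we have $\alpha<2\pi/\kappa\le\pi/3$. The absolute turning angles of any closed polygon sum to at least $2\pi$. Hence:
\begin{itemize}
\item[$(*)$] A closed polygon that turns by at most $\alpha$ at each vertex has at least $\kappa+1$ vertices.
\end{itemize}
Agents in different clusters are at distance at least $c$, and the two ends of a strut are in the same cluster.

\emph{Step 1: the straight-line drawing of $G$ is plane.} An agent in the interior of a strut would violate safety. An agent in the interior of a cable would put both ends of the cable in one cluster.

Suppose that two edges cross. Each of the other two pairings of their four endpoints then has strictly smaller total length. For two struts this contradicts safety. For a strut and a cable, one end of the cable lies outside the cluster of the strut, so either other pairing has total length at least $c+1$. For two cables, one of the other pairings joins different clusters twice, since otherwise the ends of one cable would share a cluster. That pairing has total length at least $2c$. Each case is contradictory.

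\emph{Step 2: corners.} At a common vertex, safety forces two struts to make an angle of at least $\pi/3$, and two cables an angle of at least $\alpha$. If a strut and a cable make an angle $\theta$, their other ends are in different clusters. Thus $1+c^2-2c\cos\theta\ge c^2$, which gives $\theta\ge(\pi-\alpha)/2$. In particular, all these angles are at least $\alpha$.

Call an extreme point of the convex hull of $G$ a \emph{corner}. The edges at a corner lie in a cone of opening less than $\pi$. List them in angular order. If their type changed at most once, some line through the corner would have all cables strictly on one side and all struts strictly on the other. This contradicts \eqref{eq:bal}. So the type changes at least twice, which uses an angle of at least $\pi-\alpha$. A fourth edge would raise the total to at least $\pi$.

Each corner therefore has exactly three edges, in the order strut--cable--strut or cable--strut--cable. Its two \emph{outer} edges make an angle in $[\pi-\alpha,\pi)$. Applying $(*)$ to the hull shows that there are at least $\kappa+1$ corners.

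\emph{Step 3: Maxwell's lifting.} To each directed edge $ij$ assign the affine function
\[
L_{ij}(x)=\rho_{ij}\det(p_j-p_i,\,x-p_i).
\]
Then $L_{ji}=-L_{ij}$, and $\sum_jL_{ij}=0$ by \eqref{eq:bal}. Thus $L$ is a circulation. Every circulation on a plane graph is a difference of face potentials. So each face has an affine function, equal to zero for the unbounded face, such that the functions on the two sides of $ij$ differ by $\pm L_{ij}$.

Of the three sectors at a corner $v$, the reflex one belongs to the unbounded face. Each of the other two belongs to a face whose function vanishes exactly on the line of the adjacent outer edge. These two lines differ, so the two faces differ. Form a multigraph $J$ whose nodes are the faces of $G$, with one edge for each corner, joining these two faces.

Consider a cycle of $J$, given by distinct corners $v_1,\dots,v_q$. Consecutive corners $v_i,v_{i+1}$ share a face. The zero line of that face contains an outer edge at each of them. Since both are extreme points, the line meets the hull exactly in the segment $v_iv_{i+1}$. Both outer edges therefore point along this segment. So at each $v_i$, the sides of the closed polygon $v_1\cdots v_q$ run along the two outer edges, and the polygon turns by at most $\alpha$. By $(*)$, $q\ge\kappa+1$. Any $\kappa$ edges of $J$ therefore form a forest.

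\emph{Step 4: counting faces.} Deleting the cables merges the two faces joined by each edge of $J$. They merge across the middle edge if it is a cable, and through the unbounded face otherwise. Since $J$ contains a forest with $\kappa$ edges, $G_s$ has at least $\kappa$ fewer faces than $G$. By Euler's formula a plane graph has $\beta+1$ faces, which proves the lemma.
\end{proof}

\section{Proof of Lemma 2}\label{app:descent}
\begin{proof}
Suppose that there are counterexamples $(p^n,w^n)$ for values of $\eta_0$ tending to $0$. After passing to a subsequence, $p^n\to p\in\X$ with $R(p)\le c$, $w^n\to\ell(p)$, and all $w^n$ have the same minimum spanning trees. Let $A$ be their union. Each of these trees is also a minimum spanning tree for $\ell(p)$.

In a minimum spanning tree, the path between two vertices minimizes the longest edge among all paths between them. This has three consequences at $p$. All edges of $A$ have length at most $c$. Those of length $c$ are cables. The remaining edges of $A$ connect each cluster. Let $H$ be the multigraph formed by the cables of $A$ after collapsing each cluster to a node. Then
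\[
\beta(H)\le|A|-N+1\le\kappa-1.
\]

We claim that some $v\in E_N$ satisfies $v_{ij}^Tp_{ij}>0$ for all struts and $v_{ij}^Tp_{ij}<0$ for all cables of $A$. Otherwise Gordan's theorem of the alternative gives a nonzero solution of \eqref{eq:bal}, supported on these pairs, nonpositive on struts and nonnegative on cables. A component $G$ of its support is balanced. The number $\beta(G)-\beta(G_s)$ is the cycle rank of the cables of $G$ after collapsing each component of $G_s$. Each such component lies in a cluster. Identifying nodes and adding nodes or edges cannot lower the cycle rank. Hence $\beta(G)-\beta(G_s)\le\beta(H)\le\kappa-1$, contrary to Lemma~\ref{lem:stress}.

For small $t>0$, the point $y=p+tv$ satisfies all inequalities in \eqref{eq:Q}. They are strict, so $y\in Q(p^n,A)$ for large $n$. This is a contradiction.
\end{proof}

\section{Proof of Theorem 1}\label{app:repair}
\begin{proof}
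Let $c$ be the infimum of $\max_\Theta R\circ\varphi'$ over all maps $\varphi'$ homotopic to $\varphi$ in $\X$ relative to $K$. We must show that $c<r$. Suppose that $c\ge r$.

Choose $b<r$ with $R\le b$ on $\varphi(K)$. Take $\eta_0$ from Lemma~\ref{lem:descent}, and choose $0<\eta\le\eta_0$ with $b<c-3\eta$. After a homotopy relative to $K$, we may assume that $R\circ\varphi\le c+\eta$.

\emph{Generic weights.} Suppose that $|A(w)|\ge N-1+\kappa$, and fix a minimum spanning tree $T$ for $w$. All minimum spanning trees have the same multiset of weights. So each of at least $\kappa$ edges outside $T$ has the same weight as some edge of $T$. These equations are linearly independent, because each involves its own edge outside $T$. All such $w$ therefore lie in finitely many linear subspaces of codimension $\kappa$.

Approximate $\ell\circ\varphi$ by a smooth map and add a small generic constant vector. Since $\dim\Theta<\kappa$, Sard's theorem shows that the result avoids these subspaces. We obtain continuous weights $w(x)$ such that, for all $x\in\Theta$,
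\[
\|w(x)-\ell(\varphi(x))\|_\infty\le\eta,\qquad |A(w(x))|\le N+\kappa-2.
\]

\emph{A continuous target.} By Lemma~\ref{lem:descent}, the convex set $Q_x=Q(\varphi(x),A(w(x)))$ is nonempty. For $x$ near $x_0$ we have $A(w(x))\subset A(w(x_0))$, since a tree that is not minimal stays nonminimal under a small change of weights. Each point of $Q_{x_0}$ thus lies in $Q_x$ for all $x$ near $x_0$. A partition of unity gives a continuous map $y$ with $y(x)\in Q_x$.

\emph{The deformation.} Let $\chi:\Theta\to[0,1]$ be continuous, equal to $0$ where $R\circ\varphi\le b$ and to $1$ where $R\circ\varphi\ge c-3\eta$. Put
\[
\varphi_t=\varphi+t\chi\,(y-\varphi),\qquad0\le t\le1.
\]
This homotopy fixes $K$. Write $p=\varphi(x)$. Both $p_{ij}$ and $y_{ij}(x)$ have component at least $1$ along $p_{ij}/\|p_{ij}\|$, so $\varphi_t(x)\in\X$.

We claim that every edge of $A(w(x))$ is shorter than $c$ in $\varphi_1(x)$. If $\chi(x)=1$, this is part of \eqref{eq:Q}. If $\chi(x)<1$, then $R(p)<c-3\eta$. Every edge of $A(w(x))$ has weight at most $R(p)+\eta$, and so has length at most $R(p)+2\eta<c$ in $p$. It is also shorter than $c$ in $y(x)$, and the claim follows by convexity.

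Hence $R\circ\varphi_1<c$ on the compact set $\Theta$. This contradicts the definition of $c$ and proves the first assertion.

Taking balls and their boundaries for $(\Theta,K)$ shows that the pair $(\X,\F)$ is $(\kappa-1)$-connected. Hence $\pi_j(\F)\to\pi_j(\X)$ is bijective for $j\le\kappa-2$. Finally, $\X\simeq\Conf_N$ is connected and aspherical, with the pure braid group as its fundamental group \cite{FN}.
\end{proof}

\section{Proof of Lemma 3}\label{app:ring}
\begin{proof}
Indices are cyclic. Put $\Lambda=1/\max_i|s_i-s_{i+1}|$. For $0\le\lambda\le\Lambda$, let $d_i=a+\lambda s_i$. Points at radii $d_i$ and $d_{i+1}$ are at distance $1$ when the angle $\theta_i\in[0,\pi]$ between them satisfies
\[
\sin^2\frac{\theta_i}2=\frac{1-(d_i-d_{i+1})^2}{4d_id_{i+1}}.
\]
Each $\theta_i$ equals $\theta_0$ at $\lambda=0$ and is nonincreasing in $\lambda$. It is strictly decreasing if $s_i+s_{i+1}>0$. The range of $a$ gives $\kappa\theta_0\le2\pi\le k\theta_0$.

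At $\lambda=0$ the sum of the angles is at least $2\pi$, with equality exactly when $a=r_k$. At $\lambda=\Lambda$ one angle vanishes and an adjacent one is less than $\theta_0$, so the sum is less than $\kappa\theta_0\le2\pi$. Hence there is a unique $\lambda\in[0,\Lambda)$ with $\sum_i\theta_i=2\pi$. By strict monotonicity it is continuous in $(a,s)$. Placing the rim agents at these radii and angles gives properties 1 and 2.

Each of the two arcs between nonconsecutive rim agents has at most $\kappa-1$ steps, and so has angle at most $2\pi-\theta_0$. This gives property 3. Two points at radii at least $a$, with angle at least $\theta_0$ between them, are at distance at least $2a\sin(\theta_0/2)=1$. The hub is at distance at least $a\ge1$ from every rim agent. So the configuration is safe.
\end{proof}

\section{Proof of Lemma 4}\label{app:fan}
\begin{proof}
For $p\in\X_o$ let $d_j=\|p_j-p_o\|$, $j\ne o$, and sort these numbers as $d_{(1)}\le d_{(2)}\le\cdots$. Since $d_{(1)}<r\le r_k$, safety gives $d_{(k)}>d_{(1)}$. Fix $h\in(0,1/2]$, and let $t_j$ be the numbers
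\[
\max\big\{0,\ \min(d_{(k)},\,d_{(1)}+h)-d_j\big\},
\]
normalized to have sum $1$. They are continuous, and at most $\kappa$ of them are positive. Two agents with positive $t_j$ have distances from $o$ differing by less than $1$, so they cannot lie on one ray from $o$.

Let $O_\nu$ be the open set where all $\kappa$ agents of $\nu$ have positive $t_j$ and occur counterclockwise in the order $\nu$. Let $\Delta$ be the simplex with these agents as vertices. Define
\[
\Gamma_\nu:\X_o\to\Delta/\partial\Delta\cong S^{\kappa-1}
\]
to be $(t_j)_{j\in\nu}$ on $O_\nu$ and the base point elsewhere. The cyclic order cannot change while these $t_j$ stay positive. So one of them vanishes at each boundary point of $O_\nu$, and $\Gamma_\nu$ is continuous. It is jointly continuous in $h$ for the same reason. The pullback $\sigma_\nu$ of the generator is therefore independent of $h$.

For the family $\psi$, take $h\le\eta$. Then $t$ is supported on the rim and depends only on $s$, so it defines a map $t:\Sigma\to\Sigma$. This map has no fixed point, because $t_i>0$ whenever $s_i=0$. It therefore has degree $\pm1$. If $\nu$ is the rim with one agent deleted, then $\Gamma_\nu\circ\psi$ is $t\circ s$ followed by the collapse of the complement of one open facet of $\Sigma$. That collapse also has degree $\pm1$. For any other $\nu$, the map $\Gamma_\nu\circ\psi$ is constant.
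\end{proof}

\section{Proof of Theorem 2}\label{app:sharp}
\begin{proof}
Take the configuration of Lemma~\ref{lem:ring} with $a=r_\kappa$. Let $x_j$ be the first coordinate of rim agent $j$, and put
\[
D=\max\{d_1+1,\ 2x_2-d_1,\ 2x_k-d_1\}.
\]
Place the remaining agents, if any, at $(D,0),(D+1,0),\dots$. For $j\in\{2,k\}$, the points of the $x$-axis at distance less than $1$ from rim agent $j$ are those strictly between $d_1$ and $2x_j-d_1$. So the added agents are safe from rim agents $1$, $2$ and $k$, and the first added agent is at distance exactly $1$ from one of these three. Property 3 makes them safe from the other rim agents. Their distance from the hub is at least $r_\kappa+1$.

We obtain a continuous map $\psi:\Sigma\to\F$. By Lemma~\ref{lem:fan} it is not null-homotopic in $\F$. It is null-homotopic in the aspherical space $\X$. An extension of $\psi$ over a $\kappa$-ball shows that Theorem~\ref{thm:repair} fails in dimension $\kappa$. After dilating $\psi$ into $\F^\circ$, a contraction in $\X$ to a point of $\F^\circ$ shows that Corollary~\ref{cor:plan} fails for $\Theta=\Sigma$.
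\end{proof}

\section{Proof of Lemma 5}\label{app:cycle}
\begin{proof}
1. Let $\phi_j$ be the direction of $z_j-z_{S(j)}$ on $\tau_S$. For $i<j$, the path from $i$ to $j$ in $S$ consists of edges $\{S(l),l\}$ with distinct indices $l\le j$, including $l=j$. Let $l(i,j)$ be the least of these indices. It equals $j$ exactly when $i=S(j)$. The other edges of the path have total length less than one third of the length of this edge. Hence
\begin{equation}
\|z_i-z_j\|\ge\tfrac23\,4^{-l(i,j)},
\label{eq:dom}
\end{equation}
so $\tau_S\subset\Conf_m$. For the same reason, $\omega_{ij}$ restricts to the class of $\phi_{l(i,j)}$. For increasing $T$, the pairing is thus nonzero exactly when $j\mapsto l(T(j),j)$ permutes $\{2,\dots,m\}$. Since $l(T(j),j)\le j$, this happens exactly when $T=S$.

2. By regularity, each $C_T$ is a compact manifold with corners. For a spanning tree $T$, its faces of codimension one are the part over $\partial B$ and the sets $C_U$ with $U=T\cup\{f\}$, $f\notin T$. Such a graph $U$ has a unique cycle $\gamma$, and its spanning trees are $U\setminus e$ for $e\in\gamma$. The coefficient of $C_U$ in the boundary of $Z_S(g)$ is therefore $\sum_{e\in\gamma}\langle\omega_{U\setminus e},\tau_S\rangle$. This is zero by \eqref{eq:OS}.

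3. Consider the gap system $g^0_{ij}=\|z_i-z_j\|^2-16^{-j}$, $i<j$. If a spanning tree $T$ is not increasing, then some $j$ has two neighbors $i<i'<j$. On $C_T$ we would have $\|z_i-z_{i'}\|\le2\cdot4^{-j}<4^{-i'}$, so $C_T$ is empty. If $T$ is increasing, then \eqref{eq:dom} shows that $g^0_e>0$ on $\tau_T\times B$ for all $e\notin T$. So $C_T=\tau_T\times B$. Thus $g^0$ is regular, and $Z_S(g^0)=\tau_S\times B$ by part 1.

Linear interpolation between $g$ and $g^0$ is a gap system over $B\times[0,1]$. Make it regular without changing its ends. Part 2 then gives the required homology.
\end{proof}

\section{Proof of Theorem 3}\label{app:betti}
\begin{proof}
Fix $n$ and put $m=N-nk$. We construct equally many cycles and cohomology classes, and show that their pairing matrix is invertible.

\emph{Step 1: patterns.} A \emph{pattern} $\PP$ partitions the agents into $n$ ring blocks of size $k+1$ and $m-n$ single agents. In each ring block it specifies a hub and a cyclic order $(i_0,i_1,\dots,i_\kappa)$ of the rim. We write this order with the smallest label $i_0$ first, and we require $i_1>i_2$. The \emph{anchor} of the block is $i_1$, and the fan of the block is obtained by deleting $i_1$. A single agent is its own anchor. Finally, $\PP$ specifies an increasing tree $S$ on the $m$ anchors, ordered by label.

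A given set of $k+1$ agents carries $(k+1)(k-1)!/2=(k+1)!/(2k)$ ring structures. So the number of patterns is
\[
\frac{N!\,(m-1)!}{(m-n)!\,n!\,(2k)^n},
\]
which is the right-hand side of \eqref{eq:betti}.

\emph{Step 2: cycles.} Let $B=(\Sigma\times S^1)^n$, with $\Sigma$ identified with a smooth sphere. A point of $E_m\times B$ determines a configuration. It gives the positions of the anchors, the shape of each ring, and the direction from each ring's anchor to its hub.

The \emph{body} of a single agent is the closed disk of radius $1/2$ about it. The body of a ring is the union of its filled rim polygon and the closed disks of radius $1/2$ about its rim agents. These disks cover the sides of the polygon. Consequently the boundary of the body lies in these disks, and the body contains the disk of radius $a-1/2\ge1/2$ about the hub. It also contains the segment from the hub to the anchor. All of this holds throughout the filling as well.

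Let $D_{ij}$ be the distance between bodies $i$ and $j$, a continuous function on $E_m\times B$. If $D_{ij}>0$, the closest agents of the two blocks are at distance $1+D_{ij}$. In that case a hub of either block is at distance at least $a+D_{ij}$ from all agents of the other.

Choose $\eta>0$ with $1+3\eta<r$. By smooth approximation and Sard's theorem, there is a regular gap system $g$ with
\begin{equation}
\sup|g_{ij}-(D_{ij}-2\eta)|<\eta.
\label{eq:gap}
\end{equation}
Then $g_{ij}\ge0$ implies $D_{ij}>\eta$, and $g_{ij}=0$ implies $D_{ij}<3\eta$. Each block is safe and connected, so $M(g)$ maps into $\F$. Let $Z_\PP$ be the image of $Z_S(g)$. It is a cycle of dimension $m-1+n\kappa=N-1-n$.

\emph{Step 3: classes.} For a ring block with hub $o$, denote its anchor by $u(o)$ and its fan by $\nu(o)$. Define
\[
\xi_\PP=\omega_S\prod_{o}\omega_{o\,u(o)}\,\sigma_{\nu(o)},
\]
where the product runs over the hubs of $\PP$. This class has degree $N-1-n$. It is defined on $\X\cap\bigcap_o\X_o$, which contains $\F$.

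The \emph{height} of a fan is $N$ times its smallest rim label, plus the label that follows it cyclically. The height of a pattern is the sum of the heights of its fans. We claim that $\langle\xi_\PP,Z_\PP\rangle=1$, and that for $\PP'\ne\PP$ the pairing $\langle\xi_{\PP'},Z_\PP\rangle$ vanishes unless $\PP'$ has greater height than $\PP$. There are three cases.

\emph{Case 1: the sets of hubs differ.} Some hub $o$ of $\PP$ is not a hub of $\PP'$. Replace its factor $\Sigma$ in $B$ by the filling. This gives a manifold $B'$ with boundary $B$. Extend $g$ to a regular gap system over $B'$ that still satisfies \eqref{eq:gap}. By Lemma~\ref{lem:cycle}, $Z_\PP$ bounds the resulting chain.

All configurations in this chain are safe. Every agent other than $o$ has another agent at distance less than $r$. Indeed, rim agents have their neighbors on the rim, the other hubs have a rim agent at distance $r_\kappa$, and each single agent has some $g_{ij}=0$. The chain therefore lies in the domain of $\xi_{\PP'}$, and the pairing is zero.

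\emph{Case 2: the hubs agree but the fans differ.} Lemma~\ref{lem:fan} applies on $M(g)$. The pairing vanishes unless each fan of $\PP'$ arises from the rim of $\PP$ with the same hub by deleting one agent. Deleting $i_1$ gives the fan of $\PP$, of height $Ni_0+i_2$. Deleting $i_0$ raises the smallest label and hence the height. Deleting any other agent gives height $Ni_0+i_1>Ni_0+i_2$. So a nonzero pairing forces $\PP'$ to have greater height than $\PP$.

\emph{Case 3: the hubs and fans agree.} The two patterns then have the same set of anchors, namely all remaining agents. On $M(g)$, each $\sigma_{\nu(o)}$ is the generator of the corresponding factor $\Sigma$, and $\omega_{o\,u(o)}$ is the generator of the corresponding factor $S^1$. For an anchor $u\ne u(o)$, sliding $o$ to $u(o)$ inside its body shows that $\omega_{ou}=\omega_{u(o)\,u}$ on $M(g)$.

Thus $\xi_{\PP'}$ restricts on $M(g)$ to a class pulled back from $\Conf_m\times B$. By Lemma~\ref{lem:cycle}, we may evaluate that class on $\tau_S\times B$. The result is zero unless every circle factor occurs, which requires each hub to have the same anchor in both patterns. In that case the result is $\langle\omega_{S'},\tau_S\rangle$, where $S'$ is the tree of $\PP'$. This is $1$ exactly when $S'=S$. A fan and an anchor determine the ring block, since the anchor is inserted just after the smallest label. So the pairing is $1$ exactly when $\PP'=\PP$.

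This proves the claim. With patterns ordered by height, the pairing matrix is triangular with unit diagonal. The cycles $Z_\PP$ are therefore independent in homology, which proves \eqref{eq:betti}.

\emph{Step 4: summation.} Summing \eqref{eq:betti} gives $\sum_jb_j(\F)\ge(N-1)!\,f_N$, where
\[
f_N=\sum_{0\le n\le N/(k+1)}\binom{N-nk}{n}(2k)^{-n}.
\]
We have $f_N=1$ for $0\le N\le k$. For $N>k$, Pascal's rule gives $f_N=f_{N-1}+f_{N-k-1}/(2k)$. The number $\mu=1+1/(3k)$ satisfies
\[
\mu^k(\mu-1)\le\frac{e^{1/3}}{3k}\le\frac1{2k}.
\]
Induction on $N$ now gives $f_N\ge\mu^{N-k}$, which proves \eqref{eq:total}.
\end{proof}

\end{document}
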